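# Memoryless Learning with Delay as Payoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-armed bandits in which the payoff of a play is its own delay, and ask whether an agent can learn while storing nothing. Our agent never measures a delay. It sees only how many plays of each arm are still missing.

When delay is a reward, this suffices. A rule with no parameters, which essentially repeats the arm of a random missing play, has regret $\tilde O(\bar d+K+KT/D)$. Here $K$ is the number of arms, $T$ the horizon, $D$ the maximum delay and $\bar d$ the second largest expected delay. Over $S$ stationary segments its regret is $\tilde O(SD+KT/D)$. For $SD\le T\le SD^2/K$, this is optimal up to a factor $O(\log D)$ even among algorithms with unlimited memory. Without memory, a term $T/D$ is unavoidable.

Cost is known to be the easier setting for agents with memory, and we show that it is the harder one without. With two arms, one change and $T=D^2$, rewards admit regret $\tilde O(T^{1/2})$, while for costs every rule based on the missing counts suffers $\tilde\Omega(T^{5/8})$.

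## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem with delays, the outcome of a play arrives some steps after the play is made [11, 12]. In many applications the outcome is the waiting time itself. Tang et al. [18] studied this for rewards, and Schlisselberg, Cohen, Lancewicki and Mansour [16] for both rewards and costs. Up to logarithms, the latter show that delay adds to the regret the smallest expected delay $d^*$ for costs, and the second largest expected delay $\bar d$ for rewards.

One statistic in their analysis is $m_t(i)$, the number of plays of arm $i$ that are missing at time $t$. Unlike an empirical mean, it is part of the present state of the system. For a web site that wants long visits, it is the number of visitors now viewing content $i$. For a router that wants short trips, it is the number of packets now on route $i$. The common least-outstanding-requests rule for load balancing uses nothing else. This suggests a question: *can the missing counts alone do the learning?*

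At most $D$ plays are ever missing, so one might expect the accuracy of $D$ samples, a loss of about $1/\sqrt D$ per step. For rewards and a fixed number of arms, the answer is about $1/D$. Each missing play was itself chosen by looking at earlier missing plays, so the backlog accumulates evidence much older than any of its members.

| Agent | Instance | Reward | Cost |
|---|---|---|---|
| Full history [16] | stationary | $\sum_i\frac{\log T}{\Delta_i}+\bar d$ | $\sum_i\frac{\log T}{\Delta_i}+d^*$ |
| Missing counts (this work) | stationary | $\bar d+K+KT/D$ | $\Omega(T)$ for monotone two-arm rules |
| Missing counts (this work) | $K=2$, one change, $T=D^2$ | $\Theta(T^{1/2})$ | $\Omega(T^{5/8})$ for all rules |

*Table 1: Regret up to logarithmic factors. Sums range over suboptimal arms, with gaps $\Delta_i$.*

### 1.1 Our Contributions

1. For rewards, we give a rule that uses no memory, no clock and no knowledge of $D$ or $T$. It follows changes in the environment (Theorem 4.2) and attains the delay term $\bar d$ of [16] up to logarithms (Theorem 4.4).
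2. We show that this rule is near-optimal among all algorithms whenever the delay term $SD$ dominates the statistical term $\sqrt{SKT}$ and $T\ge SD$. For fixed $K$, it is near-optimal among count-based rules at every horizon $T\ge SD$ (Theorem 4.5).
3. For costs, we show that monotone rules, including least-outstanding-requests, lose a constant per step (Theorem 5.1). With one change allowed, we separate costs from rewards by a polynomial factor for every two-arm count-based rule (Theorem 5.2).

### 1.2 Cost vs Reward: intuition

A slow arm is over-represented among the missing plays. If delay is a reward, this survivorship bias points the right way. Repeating a random missing play multiplies an arm's share, in each generation, by roughly the ratio of its expected delay to the current average. Unless a little exploration keeps every arm present, the best arm can die out by chance. That exploration causes the term $KT/D$.

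If delay is a cost, a good arm shows itself through a small count. Playing it more raises that count, one unit at a time, through the values that a bad arm would have produced. Acting on the evidence therefore erases it. The agent must look instead at the total backlog, which fluctuates by about $\sqrt D$. Testing an arm then takes about $\sqrt D$ plays rather than a handful.

**Paper organization.** Section 2 reviews related work and Section 3 defines the model. Section 4 treats rewards, Section 5 treats costs, and Section 6 lists what remains open. Two longer proofs are in the appendices.

## 2 Related work

Lancewicki et al. [12] allow arbitrary dependence between reward and delay. Han [8] recently removed the optimal arm's delay from their bound, using $O(K)$ stored statistics. Delay as payoff [18, 16] was extended to linear bandits by Zhang et al. [19], and Schlisselberg, Zhang and Mansour [17] showed that the term $d^*$ is unattainable there. All these algorithms keep statistics of completed plays and assume a stationary environment.

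Bandits with limited memory go back to Robbins [15] and Cover and Hellman [4]; see [13] for a modern treatment. There the agent observes payoffs and controls its memory. Here it does neither.

Our rule belongs to the family of reinforcement and urn schemes [5, 10]. The closest regret bounds we know concern the penalized two-armed Narendra–Shapiro algorithm [6] and imitation in a finite population [3]. Both use observed payoffs in their updates. With Poisson arrivals, the product-form theory of insensitive load balancing [2] gives the stationary law of Pólya-urn routing, and that calculation suggested our rule. It does not apply to one play per step and gives no finite-time bound.

Tracking the logarithm of the best arm's probability is standard for multiplicative weights. We also use Little's law [14], the window argument of Garivier and Moulines [7], and Ingster's second-moment method [9].

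## 3 Problem Setup

We use the model of [16]. There are $K\ge2$ arms. At step $t=1,\dots,T$ the agent plays an arm $i_t$, and a delay $d_t\in\{0,\dots,D\}$ is drawn independently from that arm's distribution. The payoff $d_t/D$ is a reward or a cost, and it is revealed at the end of step $t+d_t$.

Arm $i$ has expected delay $d(i)$ and mean payoff $\mu(i)=d(i)/D$. We write $i^*$ for an optimal arm and $\mu^*$ for its mean. For rewards, $\bar d=\max_{i\ne i^*}d(i)$.

We also allow instances with $S$ *segments*. The horizon is split in advance into $S$ intervals, each with its own distributions, and a play draws its delay from the segment in which it is made. The stationary model is $S=1$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T|\mu_t(i_t)-\mu_t^*|,$$
where the means are those of the segment containing $t$.

The *missing counts* are
$$m_t(i)=\#\{s<t:\ i_s=i,\ s+d_s\ge t\},\qquad |m_t|=\sum_i m_t(i)\le D.$$
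Play $s$ is counted at no more than $d_s$ steps. This gives a form of Little's law:
$$\sum_{t\le T}|m_t|\le\sum_{t\le T}d_t.\tag{1}$$
The same inequality holds for the plays of any subset of arms.

**Definition 3.1.** A *count-based rule* draws $i_t$ from a distribution $\pi_t(\cdot\mid m_t)$, using fresh randomness.

Our lower bounds let $\pi_t$ depend arbitrarily on $t,K,D,T$. Logarithms are natural, and $H_m=\sum_{j\le m}1/j$ with $H_0=0$.

## 4 Delay as Reward

### 4.1 Survivor Sampling Algorithm

> **Algorithm 1: Survivor Sampling**
>
> At every step, play arm $i$ with probability proportional to $g(m_t(i))$, where $g(m)=1+m+H_m$.

The term $m$ copies a random missing play. The other two terms explore, and are chosen so that
$$\log\frac{g(m+1)}{g(m)}\ge\frac1{g(m)}.\tag{2}$$
Indeed, $z=g(m)$ satisfies $z\ge m+1$, so $ze^{1/z}\le z+1+1/z\le g(m+1)$.

The difficulty in the analysis is that a count is a sum of indicators whose probabilities react to the earlier indicators. The next lemma handles any such dependence, with no square-root error term.

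**Lemma 4.1.** Let $c_1,\dots,c_n\ge0$ be constants with sum $C>0$, and let $(\mathcal F_j)$ be a filtration. Let $p_j\in(0,1]$ be $\mathcal F_{j-1}$-measurable and bounded away from zero. Let $\xi_j\in\{0,1\}$ be $\mathcal F_j$-measurable, with $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=c_jp_j$. Then
$$\sum_{j=1}^n c_j\,\mathbb E\log p_j\le C\;\mathbb E\log\frac{g(\xi_1+\dots+\xi_n)}{C}.$$

**Proof.** Discard the indices with $c_j=0$. Let $s_j=c_1+\dots+c_j$ and $N_j=\xi_1+\dots+\xi_j$. Define $\Phi_j=s_j\log(g(N_j)/s_j)$ and $\Phi_0=0$. With $z=g(N_{j-1})$,
$$\Phi_j-\Phi_{j-1}=s_j\log\frac{g(N_j)}z+c_j\log\frac z{s_j}-s_{j-1}\log\frac{s_j}{s_{j-1}},$$
where the last term is zero for $j=1$. By (2), the first term is at least $s_j\xi_j/z$. The subtracted term is at most $c_j$. Using $x-1\ge\log x$,
$$\mathbb E[\Phi_j-\Phi_{j-1}\mid\mathcal F_{j-1}]\ge c_j\Big(\frac{s_jp_j}{z}-1+\log\frac z{s_j}\Big)\ge c_j\log p_j.$$
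Take expectations and sum over $j$. ∎

**Theorem 4.2.** Let $d^{(j)}_{\max}\le D$ be the largest expected delay in segment $j$. In the reward setting, Survivor Sampling satisfies
$$\mathcal R_T\le\big(1+\log(K+2D)\big)\sum_{j=1}^S d^{(j)}_{\max}+(2+\log D)\frac{KT}{D}.$$

**Proof.** Let $Z_t=\sum_i g(m_t(i))$. Since $H_m\le m$ and $H_D\le1+\log D$,
$$Z_t\le K+2D,\qquad Z_t\le|m_t|+K(2+\log D).\tag{3}$$

Fix a segment $I$ that starts at $t_0$, and let $i^*$ be optimal in it. Let $c(a)$ be the probability that a delay of $i^*$ is at least $a$, and put
$$C=\sum_{a=1}^Dc(a)=d(i^*),\qquad C_t=\sum_{a=1}^{t-t_0}c(a).$$
Let $p_t=g(m_t(i^*))/Z_t$ be the probability of playing $i^*$, and let $u_t=-\mathbb E\log p_t$. By (3), $0\le u_t\le\log(K+2D)$.

Let $\mathcal F_s$ be generated by the actions and full delays of steps $1,\dots,s$, whether or not they have been revealed. Fix $t\in I$. For $t_0\le s<t$, the indicator $\mathbf 1\{i_s=i^*,\ d_s\ge t-s\}$ has conditional mean $c(t-s)p_s$. These indicators sum to at most $m_t(i^*)$, and $g$ is increasing. When $C_t>0$, Lemma 4.1 therefore gives
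$$-\sum_{a=1}^{t-t_0}c(a)u_{t-a}\le C_t\,\mathbb E\log\frac{p_tZ_t}{C_t}\le-C_tu_t+\mathbb EZ_t-C_t.$$
Equivalently,
$$C_t-\mathbb EZ_t\le\sum_{a=1}^{t-t_0}c(a)u_{t-a}-C_tu_t,$$
which also holds when $C_t=0$.

Sum over $t\in I$. Each $u_s$ appears in the first term on the right with total coefficient at most $C$. Moreover, $\sum_{t\in I}(C-C_t)\le\sum_a a\,c(a)\le DC$. Hence
$$\sum_{t\in I}(C-\mathbb EZ_t)\le\sum_{t\in I}(1+u_t)(C-C_t)\le\big(1+\log(K+2D)\big)DC.$$
Now add these inequalities over the segments. By (1) and (3),
$$\sum_t Z_t\le\sum_t d_t+KT(2+\log D).$$
Dividing by $D$ completes the proof. ∎

The theorem also has a consequence for bandits without delay.

**Corollary 4.3.** In an ordinary Bernoulli bandit with $S$ segments, play each arm with probability proportional to $g(w)$, where $w$ is its number of wins in the last $\lceil\sqrt{KT/S}\rceil$ steps. The regret is $O(\sqrt{SKT}\log(KT))$.

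**Proof.** Let $D$ be the window length. Give a win delay $D$ and a loss delay $0$. The rule is then Survivor Sampling, and Theorem 4.2 applies. ∎

### 4.2 The Second Largest Delay

Theorem 4.2 charges the delay of the best arm, which can be far larger than $\bar d$. The algorithm of [16] obtains $\bar d$ by repeatedly halving a threshold. Survivor Sampling obtains it with no modification.

**Theorem 4.4.** On a stationary reward instance with $T\ge2$, Survivor Sampling satisfies
$$\mathcal R_T=O\Big((\bar d+K)\log^3(KDT)+\frac{KT\log(2D)}{D}\Big).$$

The proof is in Appendix A. When $d(i^*)$ is much larger than $\bar d+K$, the probability of playing $i^*$ doubles every $\tilde O((\bar d+K)/\mu^*)$ steps until it reaches $1/2$. From then on, a suboptimal play causes at most half of a further suboptimal play on average.

### 4.3 Lower Bound

**Theorem 4.5.** Consider the reward setting with $D$ even.

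(a) If $T\ge SD$, every algorithm has regret at least $SD/8$ on some instance with $S$ segments.

(b) Every count-based rule has regret at least $T/(8D)$ on some stationary instance.

**Proof.** For (a), we repeat the argument of [16] in each segment. Take segments of length at least $D$. In each, an independently and uniformly chosen arm has constant delay $D$, and the others have constant delay $D/2$. For the first $D/2$ steps of a segment, the agent has no information about this choice. Each such step has expected regret at least $1/4$.

For (b), choose an arm $i$ with $\sum_t\pi_t(i\mid\mathbf 0)\le T/2$. Let its delay be uniform on $\{0,1\}$, and let all other delays be $0$. At every step, $m_t=\mathbf 0$ with probability at least $1/2$. The other arms are therefore played at least $T/4$ times in expectation, and their gap is $1/(2D)$. ∎

By (a), Theorem 4.2 is within $O(\log D)$ of the minimax regret over all algorithms when $SD\le T\le SD^2/K$. By (a) and (b), for fixed $K$ and all $T\ge SD$, the minimax regret over count-based rules is $SD+T/D$ up to the same factor.

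## 5 Delay as Cost

We first rule out the two natural kinds of rules on stationary instances, and then prove a bound for arbitrary rules.

### 5.1 Monotone Rules

Let $K=2$. A rule is *reinforcing* if $\pi_t(1\mid m)$ is nondecreasing in $m(1)$ and nonincreasing in $m(2)$. It is *balancing* if an arm with a strictly smaller count always gets probability at least $1/2$. We call both kinds monotone. Survivor Sampling is reinforcing, and least-outstanding-requests is balancing.

**Theorem 5.1.** Let $D$ be even and $T\ge D$. In the cost setting, every monotone rule has regret at least $T/24$ on one of the instances with constant delays $(D/2,D)$ and $(D,D/2)$.

**Proof.** Both instances have gap $1/2$.

Run a reinforcing rule on both instances, playing arm 1 when a shared uniform variable is at most $\pi_t(1\mid m_t)$. We claim that whenever the first run plays arm 1, so does the second. If this holds before step $t$, then in the second run $m_t(1)$ is no smaller and $m_t(2)$ is no larger, so it holds at step $t$. Thus at every step at least one run plays its worse arm. The two regrets sum to at least $T/2$.

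Run a balancing rule on the first instance. For $t>D/2$ we have $|m_t|\ge D/2$. Hence either $m_t(2)\ge D/4$, or arm 2 has the strictly smaller count. In both cases
$$2\pi_t(2\mid m_t)+4m_t(2)/D\ge1.$$
Let $N$ be the number of plays of arm 2. Since $\sum_t m_t(2)\le DN$, summing gives $6\,\mathbb EN\ge T/2$. The regret is $\mathbb EN/2\ge T/24$. ∎

### 5.2 Lower Bound

**Theorem 5.2.** There are constants $c,D_0>0$ such that the following holds for $K=2$, $D\ge D_0$ and $D^{3/2}\le T\le D^3$. In the cost setting, every count-based rule satisfies
$$\mathcal R_T\ge\frac{c\,D^{1/4}\sqrt T}{\log^{5/4}D}$$
on some instance with at most two segments.

At $T=D^2$ this is $\tilde\Omega(T^{5/8})$, whereas Theorem 4.2 gives $O(\sqrt T\log T)$ for rewards.

The proof is in Appendix B. It finds a window in which the slow arm is rarely played, and makes that arm fast. We then couple the processes so that they have the same total backlog and the faster version of the arm never has the larger count. The relative entropy of this coupling is quadratic in the arm's count. For an agent that observes delays, the information would instead be linear in the number of plays.

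The separation comes from the lack of memory, since a record of the last $D$ actions removes it.

**Proposition 5.3.** In the cost setting, run Algorithm 1 with $m_t(i)$ replaced by the number of plays of $i$ in the last $D$ steps that have already returned. For all $K$ and $S$,
$$\mathcal R_T\le\big(1+\log(K+2D)\big)SD+(2+\log D)KT/D.$$

**Proof.** Play $s$ is now counted at age $a\in\{1,\dots,D\}$ exactly when $d_s<a$. So (1) holds with $D-d_t$ in place of $d_t$, and (3) is unchanged. For $a\le D$, let $c(a)$ be the probability that a delay of $i^*$ is less than $a$, and let $c(a)=0$ for $a>D$. Then $C=D-d(i^*)$. The proof of Theorem 4.2 did not use monotonicity of $c$. It therefore bounds the regret for the rewards $1-d_t/D$, which equals the regret for the costs $d_t/D$. ∎

## 6 Discussion

When delay is a reward, the plays still in progress hold enough information for near-minimax learning, at every horizon where delay dominates the worst-case regret. When delay is a cost, the same information can be polynomially less useful.

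Three questions remain open. For very long horizons, our reward bounds $T/D$ and $KT/D$ differ by a factor of $K$. We have no count-based rule for costs that matches Theorem 5.2. Finally, that theorem uses two arms and one change. With more arms, a rule might store information in the backlog of a spare arm. Without a change, we have shown the separation only for monotone rules.

## Appendix A: Proof of Theorem 4.4

Keep the notation $c(a)$ and $p_t$ from the proof of Theorem 4.2, and put
$$\ell=2\log T,\qquad y_t=\sum_{i\ne i^*}m_t(i),\qquad \Lambda_t=\sum_{a=1}^{t-1}c(a)p_{t-a},\qquad B=K+4\bar dH_D+2\ell.$$

**The good event.** Suppose adapted indicators $\xi_s$ have conditional means $q_s$. Then $\exp\sum_s(\xi_s-2q_s)$ and $\exp\sum_s(q_s/2-\xi_s)$ have expectation at most $1$, because $e-1\le2$ and $1-1/e\ge1/2$.

For the indicators that make up $m_t(i^*)$, the conditional means sum to $\Lambda_t$. For those that make up $y_t$, they sum to at most $\sum_{a\le D}\bar d/a=\bar dH_D$, by Markov's inequality. So, with probability at least $1-2/T$, for all $t\le T$,
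$$m_t(i^*)\ge\Lambda_t/2-\ell,\qquad y_t\le2\bar dH_D+\ell.$$
Call this event $G$. On $G$, the arms other than $i^*$ have total weight at most $K+2y_t\le B$.

If $d(i^*)<8\ell B$, Theorem 4.2 already gives the claim. Otherwise, let $b=\lceil8\ell B/\mu^*\rceil\le D$. Since $c$ is nonincreasing,
$$\sum_{a\le j}c(a)\ge j\mu^*\qquad(j\le D).\tag{4}$$

**The best arm takes over.** On $G$,
$$g(m_t(i^*))\ge m_t(i^*)+1\ge\max\{1,\Lambda_t/(2\ell)\},\qquad p_t\ge\min\Big\{\frac12,\frac{g(m_t(i^*))}{2B}\Big\}.$$
Thus $p_t\ge1/(2B)$ at every step. For $t>b$, (4) gives
$$p_t\ge\min\Big\{\frac12,\ 2\min_{1\le a\le b}p_{t-a}\Big\}.$$
By induction, $p_t\ge1/2$ for all $t>t_1:=b\lceil\log_2B\rceil$.

**The other arms stay rare.** Let $t=t_1+1+j$ with $j\ge b$. On $G$, (4) gives $\Lambda_t\ge\mu^*\min\{j,D\}/2\ge4\ell B$. Therefore
$$m_t(i^*)\ge\Lambda_t/4\ge\mu^*\min\{j,D\}/8\ge B,$$
and
$$1-p_t\le\frac{K+2y_t}{m_t(i^*)}\le\frac{8K}{\mu^*\min\{j,D\}}+\frac{2y_t}B.$$

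Let $N=\mathbb E\sum_t(1-p_t)$ be the expected number of plays of arms other than $i^*$. Applying (1) to those arms gives $\mathbb E\sum_ty_t\le\bar dN$. Since $2\bar d/B\le1/2$,
$$N\le t_1+b+\frac{8K}{\mu^*}\Big(H_D+\frac TD\Big)+\frac N2+2,$$
where the last term accounts for the failure of $G$. Finally, $\mathcal R_T\le\mu^*N$ and $\mu^*b\le9\ell B$. Hence
$$\mathcal R_T=O(\ell B\log B+KH_D+KT/D),$$
which implies the theorem. ∎

## Appendix B: Proof of Theorem 5.2

Put
$$r=4\Big\lfloor\frac D{24\log T}\Big\rfloor,\qquad L=\lceil r^{1/4}\sqrt T\rceil,\qquad \nu=\frac{\sqrt r}{800}.$$
For large $D$, we have $r=\Theta(D/\log D)$ and $4r\le L\le T/4$.

A delay has *hazard* $h$ if $\Pr[d\ge a]=(1-h)^a$. Arm 1 always has hazard $1/r$. We call arm 2 *slow*, *tied* or *fast* when its hazard is $1/(2r)$, $1/r$ or $2/r$, respectively.

The actual instances cap these delays at $D$. A delay exceeds $D$ with probability at most $e^{-D/(2r)}\le T^{-3}$. Capping thus changes any expected number of plays by at most $1/T$. It also leaves a gap of at least $r/(4D)$ when arm 2 is slow or fast. We therefore work with uncapped delays, extending the rule arbitrarily to larger counts. It suffices to force $\Omega(L)$ suboptimal plays in expectation.

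### B.1 A quiet window

Run the rule with arm 2 slow throughout, and consider $\lfloor T/(2L)\rfloor$ disjoint blocks of $2L$ steps. If arm 2 is played more than $\nu$ times in expectation in every block, we are done, since $\nu\lfloor T/(2L)\rfloor=\Omega(L)$.

Otherwise, fix a block in which this expectation is at most $\nu$. Let $W$ be its second half, starting at step $t_0$. Write $P_{\rm slow}$, $P_{\rm tied}$ and $P_{\rm fast}$ for the runs in which arm 2 is slow before $t_0$ and has the indicated type from $t_0$ on.

Call the plays of arm 2 before $t_0$ *old*. For $t\in W$, let $n_t$ count the plays $s\le t$ that are not old and satisfy $s+d_s\ge t$. Let $y_t$ count the plays of arm 2 among them. Define
$$\mathcal E=\Big\{\sum_{t\in W}y_t^2>\frac{r^2}{800}\Big\}\cup\Big\{\min_{t\in W}n_t<\frac r8\Big\}.$$
For a fixed path $(n_t)$, this event is increasing in the path $(y_t)$.

### B.2 Comparing the three runs

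**Lemma B.1.** Let $k$ be a sum of $n$ independent indicators. Suppose $y$ of them have mean $h\in\{1/(2r),2/r\}$ and the rest have mean $1/r$. Then
$$\mathrm{KL}\big(\mathrm{law}(k)\,\big\|\,\mathrm{Bin}(n,1/r)\big)\le\frac{2y^2}{rn}.$$

**Proof.** Place the $y$ special indicators on a uniformly random subset $Y\subseteq[n]$ of size $y$. This does not change the law of $k$.

Let $\phi_1,\dots,\phi_n$ be the indicators standardized under $\mathrm{Bernoulli}(1/r)^n$, and let $\beta=(h-1/r)/\sqrt{r^{-1}(1-r^{-1})}$. Then $\beta^2\le2/r$. Relative to this product measure, the indicator vector has density
$$f=\mathbb E_Y\prod_{l\in Y}(1+\beta\phi_l)=\sum_{A\subseteq[n]}\beta^{|A|}\Pr[A\subseteq Y]\prod_{l\in A}\phi_l.$$
The products are orthonormal, and $\Pr[A\subseteq Y]\le(y/n)^{|A|}$. Hence
$$\mathbb Ef^2\le(1+\beta^2y^2/n^2)^n\le e^{\beta^2y^2/n}.$$
By Jensen's inequality, the relative entropy of the vector is at most $\log\mathbb Ef^2$. Passing to the sum cannot increase it. ∎

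**Lemma B.2.** $P_{\rm fast}(\mathcal E)\le P_{\rm tied}(\mathcal E)+0.1\le P_{\rm slow}(\mathcal E)+0.2$.

**Proof.** Condition on the history observed before $t_0$ and on the full delays of the old plays. This information has the same law in the three runs. The old plays now add a fixed function of $t$ to $m_t(2)$. Since the delays are geometric, $(n_t,y_t)$ is a time-inhomogeneous Markov chain.

Let $h$ be the slow or the fast hazard. One transition from $(n,y)$ has three stages.

1. Draw the total number $k$ of returning plays. Its law is the one in Lemma B.1.
2. Draw the number $j$ of those plays that belong to arm 2. Its probabilities are proportional to $\binom yj\binom{n-y}{k-j}\theta^j$, where $\theta=(r-1)h/(1-h)$.
3. Apply the rule to the surviving counts, and add the new play.

Note that $\theta>1$ for the fast arm and $\theta<1$ for the slow arm.

We add a shadow count $\tilde y_t$, with $\tilde y_{t_0}=y_{t_0}$. The shadow uses the same $n$ and $k$. In stage 2 it uses $\theta=1$, which removes a uniformly random set of $k$ plays. In stage 3 it applies the rule to its own surviving counts.

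*The two counts can be kept in order.* Consider the fast case, and suppose $y\le\tilde y$. Tilting by $\theta^j$ with $\theta>1$ makes $j$ stochastically larger. Under uniform removal, the number of survivors of arm 2 is stochastically increasing in its initial count. So stage 2 has a coupling with $y-j\le\tilde y-\tilde j$.

If these two numbers are equal, the rule sees identical counts, and we give both copies the same action. If they differ, one new play cannot reverse their order. Thus $y_t\le\tilde y_t$ throughout. In the slow case, the same argument gives $y_t\ge\tilde y_t$.

*Change of measure.* Let $\mathbb P$ be the law of $(n,y,\tilde y)$ just constructed. Define $\mathbb Q$ in the same way, except that stage 1 draws $k\sim\mathrm{Bin}(n,1/r)$. The order is preserved under $\mathbb Q$ too. Under $\mathbb P$, the pair $(n,y)$ is the true chain. Under $\mathbb Q$, the pair $(n,\tilde y)$ is the tied chain.

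Stop at the first $t\in W$ with $\sum_{s=t_0}^ty_s^2>r^2/800$ or $n_t<r/8$, or else at the end of $W$. The stopped path determines whether $(n,y)\in\mathcal E$. By the chain rule and Lemma B.1, the relative entropy of the stopped laws is at most
$$\frac2r\cdot\frac8r\cdot\frac{r^2}{800}=\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$. In the fast case this gives
$$P_{\rm fast}(\mathcal E)\le\mathbb Q[(n,y)\in\mathcal E]+0.1\le\mathbb Q[(n,\tilde y)\in\mathcal E]+0.1=P_{\rm tied}(\mathcal E)+0.1.$$
In the slow case it gives
$$P_{\rm tied}(\mathcal E)=\mathbb Q[(n,\tilde y)\in\mathcal E]\le\mathbb Q[(n,y)\in\mathcal E]\le P_{\rm slow}(\mathcal E)+0.1.$$
Averaging over the conditioning proves the lemma. ∎

### B.3 Completing the proof

**The event is unlikely in the slow run.** Let $N$ be the number of plays of arm 2 in the chosen block, so $\mathbb EN\le\nu$. A play $s$ contributes at most $d_s+1$ to $\sum_{t\in W}y_t$, and $\mathbb E[d_s+1]=2r$ for a slow delay. Hence $\mathbb E\sum_{t\in W}y_t\le2r\nu$.

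By Markov's inequality, with probability at least $0.9$ we have both $N\le20\nu$ and $\sum_{t\in W}y_t\le40r\nu$. In that case
$$\sum_{t\in W}y_t^2\le N\sum_{t\in W}y_t\le800r\nu^2=\frac{r^2}{800}.$$

Next, couple the delays to dominate an i.i.d. sequence with hazard $2/r$. Fix $t\in W$, and consider the last $r/2$ plays up to and including $t$. In the dominated sequence, the expected number of them with $s+d_s\ge t$ is
$$\sum_{a=0}^{r/2-1}(1-2/r)^a>0.3r.$$
By Hoeffding's inequality [1], this number is at least $r/4$ for all $t\in W$, except with probability $Te^{-r/100}$. At most $N$ of these plays are old. So when $N\le20\nu\le r/8$, we get $n_t\ge r/8$ throughout $W$.

Thus $P_{\rm slow}(\mathcal E)\le0.15$ for large $D$, and Lemma B.2 gives $P_{\rm fast}(\mathcal E)\le0.35$.

**The fast arm goes unused.** In the fast run, draw in advance the delays of the first $r$ plays of arm 2 from $t_0$ on. Each is at least $r/4$ with probability $(1-2/r)^{r/4}\ge1/2$. So at least $r/4$ of them are this large, except with probability $e^{-r/8}$.

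If that happens and arm 2 is played $r$ times in the first $L-r$ steps of $W$, then
$$\sum_{t\in W}y_t^2\ge\sum_{t\in W}y_t\ge r^2/16,$$
and $\mathcal E$ occurs. Hence, with probability at least $1/2$, arm 1 is played at least $L-2r\ge L/2$ times in $W$. Arm 1 is suboptimal there.

In both cases of Section B.1, we have found an instance with at most two segments and $\Omega(L)$ suboptimal plays in expectation. Its regret is
$$\Omega(rL/D)=\Omega\big(D^{1/4}\sqrt T/\log^{5/4}D\big).\qquad∎$$
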